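# On the synchronization of differentially passive systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential passivity allows the supply rate $\delta y^TW(x)\delta u$ to depend on the state. The paper determines when identical systems with this property synchronize under a fixed linear diffusive output coupling, assuming that $W$ is bounded above and below. On a connected, undirected, unweighted graph, output synchronization is guaranteed for all such systems if and only if the graph has no induced path on four nodes. Otherwise there is a contracting, strictly differentially passive system whose network has a stable non-synchronous oscillation. For strongly connected weighted digraphs, the pairs of nodes that must synchronize are identified exactly. On connected undirected graphs, synchronization is recovered when the relative variation $\varepsilon$ of $W$ satisfies $\varepsilon^4<\lambda_2/\lambda_N$, the ratio of the extreme nonzero Laplacian eigenvalues. The exponent $4$ is optimal.

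## 1. Introduction

Identical incrementally passive systems synchronize their outputs under diffusive coupling on any connected undirected graph, Stan and Sepulchre (2007); Scardovi et al. (2010). The property is verified on one component, and connectivity is all that is needed of the network.

Synchronization is among the motivations of the differential passivity of Forni and Sepulchre (2013). A distinctive feature of their definition is that the supply rate pairs input and output displacements through a tensor that varies with the state. To interconnect two systems with different tensors, their Theorem 3 replaces output feedback by a state feedback that compensates for the difference. This is not an option when the coupling is given, as in a network of resistors. One may hope that no compensation is needed if the systems are identical. The present paper asks on which graphs this is true.

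Earlier differential approaches give sufficient conditions. Wang and Slotine (2005) treat all-to-all coupling by comparing the systems two at a time, and Pham and Slotine (2007) study convergence to cluster subspaces. Aminzare and Sontag (2013) handle particular graphs in non-Euclidean norms. For state-dependent metrics, Andrieu et al. (2016) obtain global synchronization of two systems. Andrieu et al. (2018) allow a state-dependent factor between the input field and the output gradient, and obtain local synchronization on connected graphs; their global result uses a constant metric and a constant input matrix. The global results of Giaccagli et al. (2024) rest on an integrability condition that corresponds to a constant tensor. For a different model, that of Kuramoto, Wu and Brandes (2025a,b) prove almost global synchronization on connected threshold and quasi-threshold graphs.

We give a necessary and sufficient condition. Two nodes are forced to synchronize exactly when they are identified by repeatedly merging nodes that receive the same signals from the rest of the network. Among connected unweighted graphs, this singles out the *cographs*, the graphs with no induced path on four nodes. We also determine, up to a constant factor, how much state dependence can be tolerated in terms of the Laplacian eigenratio. On a ring of $N$ nodes the tolerance is of order $N^{-1/2}$, so no fixed positive tolerance is safe for all networks.

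Sufficiency of the graph condition extends the pairwise comparison of Wang and Slotine. Most of the work lies in the converse, which constructs diffusion-driven oscillations, in the tradition of Smale (1976) and Pogromsky et al. (1999), from contracting and differentially passive circuits.

Section 2 introduces the networks. Sections 3 and 4 state the structural and the quantitative results. Section 5 presents the circuits behind the counterexamples. All remaining proofs are collected in the appendix.

**Notation.** Smooth means $C^\infty$. The vectors $e_i$ form the canonical basis, and $|\cdot|$ is the Euclidean norm. $L^2$ refers to the interval $[0,\infty)$. The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ is represented by $[-\pi,\pi]$, and integrals without limits are over $\mathbb T$. The letter $C$ denotes positive constants that may change from line to line.

## 2. Networks of differentially passive systems

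Consider a system $\Sigma$ given by
$$\dot x=f(x,u),\qquad y=h(x),\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R^m. \tag{1}$$
We assume throughout that $f$ and $h$ are smooth and that (1) is forward complete for measurable, locally bounded inputs. Displacements obey
$$\dot{\delta x}=\partial_xf\,\delta x+\partial_uf\,\delta u,\qquad \delta y=\partial_xh\,\delta x. \tag{2}$$

**Definition 1.** $\Sigma$ is *differentially passive* if there are a continuous function $S(x,\delta x)\ge0$ and a smooth symmetric matrix $W(x)$, with $w_-I\le W(x)\le w_+I$ for constants $0<w_-\le w_+$, such that
$$S(x(t),\delta x(t))-S(x(0),\delta x(0))\le\int_0^t\delta y^TW(x)\,\delta u\,d\tau \tag{3}$$
along all solutions of (1), (2) with continuous $u,\delta u$. The *distortion* of the tensor is
$$\varepsilon:=\frac{w_+-w_-}{w_++w_-}\in[0,1).$$
$\Sigma$ is *strictly* differentially passive if, moreover, $S=\frac12\delta x^TG(x)\delta x$, with $G$ smooth and bounded above and below by positive multiples of $I$, and $\dot S\le-\alpha S+\delta y^TW\delta u$ for some $\alpha>0$.

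The first part covers the Finsler and horizontal storages of Forni and Sepulchre (2013). The uniform bounds on $W$ are an additional assumption. The second part is more demanding than their strict property, which strengthens the counterexamples below. A strictly differentially passive system is exponentially contracting under every input.

We connect $N\ge2$ copies of $\Sigma$ by
$$u_i=\sum_{j}a_{ij}(y_j-y_i)+r(t), \tag{4}$$
where $r$ is a continuous common input, $a_{ij}\ge0$ and $a_{ii}=0$. The graph of the weights $a_{ij}$ is always assumed strongly connected. Its Laplacian is defined by $(L\eta)_i=\sum_ja_{ij}(\eta_i-\eta_j)$.

**Definition 2.** Nodes $i$ and $j$ *synchronize* if $y_i-y_j\in L^2$ for every $r$ and every solution of the network defined on $[0,\infty)$. The network synchronizes if all pairs do.

When the solution and $r$ are bounded, Barbalat's lemma then gives $y_i(t)-y_j(t)\to0$.

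The positive results use differential passivity only through the following incremental inequality.

**Lemma 1.** Let $\Sigma$ be differentially passive. Take two solutions on $[0,\infty)$ with continuous inputs, and let $\Delta u,\Delta y$ be their input and output differences. There are a constant $C$ and a continuous symmetric matrix $H(t)$, with $w_-I\le H(t)\le w_+I$, such that
$$\int_0^t\Delta y^TH\,\Delta u\,d\tau\ge-C\qquad\text{for all }t\ge0. \tag{5}$$

The matrix $H$ is a harmonic mean of $W$ along a curve joining the two states. Each pair of nodes has its own $H$, and this prevents the usual cancellations when the inequalities are added over a network.

## 3. Synchronization for arbitrary distortion

**Definition 3.** Distinct nodes $i,j$ are *twins* if $a_{ik}=a_{jk}$ for every $k\notin\{i,j\}$. *Merging* them replaces them by one node $*$, with
$$a_{*k}=a_{ik},\qquad a_{k*}=a_{ki}+a_{kj}.$$
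Merging twins until none remain produces the *reduced graph*. Its nodes are sets of original nodes, called *twin classes*.

**Theorem 1.** For every differentially passive $\Sigma$, any two nodes in the same twin class synchronize.

No other pair is forced to synchronize, even under strict differential passivity.

**Theorem 2.** Suppose that the graph has more than one twin class. There is a strictly differentially passive system, with $m=1$, whose network with $r=0$ has a non-constant, locally exponentially orbitally stable periodic solution on which
$$y_i\equiv y_j\iff i\text{ and }j\text{ are in the same twin class}.$$

Synchronization between different classes therefore fails on an open set of initial conditions. The system, including its dimension, depends on the weights. Both theorems hold for any order of merging, so together they show that the twin classes do not depend on that order.

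**Corollary 1.** Consider a connected undirected graph with unit weights. The network synchronizes for every differentially passive $\Sigma$ if and only if the graph is a cograph.

**Example 1.** Synchronization is guaranteed on complete graphs, stars, complete multipartite graphs, and the ring of four nodes. It can fail on every path with at least four nodes and on every ring with at least five. Three nodes suffice for failure if weights or directions are allowed: neither a triangle with three distinct weights nor a directed ring of three nodes has twins.

**Remark 1.** On an undirected graph, the failure cannot be detected by linearizing at synchronous solutions. There all the tensors agree, and the total supply is $-\delta y^T(L\otimes W)\delta y\le0$. For a strictly differentially passive system, $\sum_iS(x,\delta x_i)$ thus decays exponentially. In particular, the oscillation of Theorem 2 coexists with an exponentially stable synchronous equilibrium.

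## 4. Synchronization for small distortion

In this section $a_{ij}=a_{ji}$, and $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ are the eigenvalues of $L$. The ratio $\lambda_2/\lambda_N$ is familiar from local synchronization analysis, Barahona and Pecora (2002). Here it gives a global condition.

**Theorem 3.** If $\Sigma$ is differentially passive with
$$\varepsilon^4<\lambda_2/\lambda_N, \tag{6}$$
then the network synchronizes.

On the ring of $N$ nodes with unit weights, $\lambda_2/\lambda_N\ge\sin^2(\pi/N)\ge4/N^2$. Hence $\varepsilon<\sqrt{2/N}$ suffices. This order is exact.

**Theorem 4.** There are constants $C_*$ and $N_*$ with the following property. For each $N\ge N_*$ there is a strictly differentially passive system, with $m=1$ and
$$\varepsilon\le C_*/\sqrt N,$$
whose network on the unit-weight ring of $N$ nodes, with $r=0$, has a locally exponentially orbitally stable rotating wave. No two outputs coincide identically on that wave.

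Consequently, (6) cannot be replaced by $\varepsilon^p<c\,\lambda_2/\lambda_N$ for any $p>4$ and $c>0$. For $p=4$, it can be improved by at most a constant factor.

## 5. Electrical circuits that do not synchronize

The counterexamples start from the nonlinear RC circuit of Forni and Sepulchre (2013, Example 4), to which we attach a nonlinear dynamic load. Call a smooth function $\mathbb R\to\mathbb R$ *admissible* if its derivative is positive everywhere and constant outside a compact interval.

**Example 2 (Loaded RC circuit).** Let $\psi,\sigma$ be admissible, and consider
$$\begin{aligned}
c\,\dot v&=u-g(v)-\psi^{-1}(z_1)+c\,b(z),\\
\dot z&=e_1v-k\,(z-T(z)),\\
y&=\sigma^{-1}(v).
\end{aligned}\tag{7}$$
The capacitor has charge $cv$ and voltage $y$. The resistor draws the current $g(v)=\gamma(v+v^3)$, and the vector $z$ is the state of the load. The constants $c,\gamma,k$ are positive, $b$ is smooth with compact support, and $T$ is smooth and bounded with $\|\partial_zT\|\le\ell<1$.

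We claim that, with the other data fixed, (7) is strictly differentially passive for all small $c$. Set $w(z_1):=\psi'(\psi^{-1}(z_1))$ and
$$S:=\tfrac12\big(c\,w(z_1)\,\delta v^2+|\delta z|^2\big). \tag{8}$$
The terms in $\delta v\,\delta z_1$ coming from $\psi^{-1}(z_1)$ and $e_1v$ cancel, so
$$\dot S\le w\,\delta v\,\delta u-\Big(wg'-\frac c2w'\dot z_1\Big)\delta v^2+c\,w\,\delta v\,\partial_zb\,\delta z-k(1-\ell)|\delta z|^2 .$$
Since $w'$ has compact support and $T$ is bounded, $|w'\dot z_1|\le C(1+|v|)$. On the other hand, $g'(v)\ge\frac\gamma2(1+|v|)$. For small $c$, the two terms proportional to $c$ are therefore absorbed by the negative terms. Using $\delta v=\sigma'(y)\delta y$, we obtain $\dot S\le-\alpha S+W\delta y\,\delta u$ with
$$W=\psi'(\psi^{-1}(z_1))\,\sigma'(y). \tag{9}$$
Forward completeness follows from $\frac{d}{dt}(cv^2+|z|^2)\le C(1+u^2+v^2+|z|^2)$.

The next theorem shows that the load can be chosen to reproduce prescribed periodic signals. Let $\Gamma$ be a finite disjoint union of copies of $\mathbb T$. Write $p+t$ for the rotation of $p\in\Gamma$ by $t$, and a dot for differentiation along this rotation. Let $\rho(p,q)$ be the arc distance if $p,q$ lie on the same circle, and $\pi$ otherwise. For functions $F_1,F_2$ on $\Gamma$, define
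$$[F_1,F_2](p,q):=\frac1{2\pi}\int\big(F_1(p+t)-F_1(q+t)\big)\big(F_2(p+t)-F_2(q+t)\big)\,dt .$$

**Theorem 5.** Let $\psi,\sigma$ be admissible, let $\mathbf u,\mathbf y:\Gamma\to\mathbb R$ be smooth, and let $p_1,\dots,p_N\in\Gamma$, not necessarily distinct. Suppose that $u_i(t)=\mathbf u(p_i+t)$ and $y_i(t)=\mathbf y(p_i+t)$ satisfy (4) with $r=0$, and that

(i) $[\psi(\mathbf u),\sigma(\mathbf y)]\ge c_1\rho^2$ on $\Gamma\times\Gamma$, for some $c_1>0$;

(ii) $\int\psi'(u_i)\,\sigma'(y_i)\,\dot y_i\,\dot y_j\,dt>0$ whenever $a_{ij}>0$.

Then there is a strictly differentially passive system, with tensor of the form (9), whose network has a non-constant, locally exponentially orbitally stable periodic solution with outputs $y_1,\dots,y_N$.

Condition (i) is strict incremental passivity of the periodic signals after separate monotone rescalings of the input and the output. Theorems 2 and 4 follow by constructing signals that satisfy it.

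## 6. Conclusions

With a state-dependent supply rate, connectivity no longer guarantees the synchronization of identical differentially passive systems. For arbitrary distortion, exactly the twin classes are forced to synchronize. On undirected graphs, full synchronization is restored when the distortion is below $(\lambda_2/\lambda_N)^{1/4}$, and rings show that this scale is optimal. The best constant in (6) and the smallest state dimension of a counterexample are not determined here.

## Appendix A. Proofs

The proofs of Theorems 2 and 4 use Theorem 5, whose proof is independent of the others.

### Proof of Lemma 1

Let the solutions be $(x^0,u^0)$ and $(x^1,u^1)$, with $\Delta u=u^1-u^0$. For a curve $X\in C^1([0,1],\mathbb R^n)$, set
$$H[X]:=\Big(\int_0^1W(X(s))^{-1}ds\Big)^{-1},$$
$$U[X](t,s):=u^0(t)+\Big(\int_0^sW(X(s'))^{-1}ds'\Big)H[X]\,\Delta u(t).$$
Then $w_-I\le H[X]\le w_+I$, and $U$ equals $u^0$ at $s=0$ and $u^1$ at $s=1$. Moreover,
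$$W(X)\,\partial_sU=H[X]\,\Delta u. \tag{10}$$

Consider the equation $\partial_tX=f(X,U[X])$ in the Banach space $C^1([0,1],\mathbb R^n)$, starting from the segment that joins $x^0(0)$ to $x^1(0)$. Its right-hand side is continuous in $t$ and Lipschitz in $X$ on bounded sets. On bounded time intervals, $U$ and $\partial_sU$ are bounded independently of $X$.

For a forward complete system, the states reachable in bounded time from a compact set with uniformly bounded inputs form a bounded set (Lin et al., 1996, Proposition 5.1). This bounds $X$, and Gronwall's inequality then bounds $\partial_sX$. The solution is therefore global. By uniqueness, its endpoints are $x^0(t)$ and $x^1(t)$.

For each $s$, the tuple $(X,\partial_sX,U,\partial_sU)$ solves (1), (2). Integrate (3) over $s$. By (10), the integrated supply rate is
$$\int_0^1\partial_s\big(h(X)\big)^TH[X]\,\Delta u\,ds=\Delta y^TH[X]\,\Delta u .$$
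Since $S\ge0$, (5) holds with $H(t)=H[X(t,\cdot)]$ and $C\ge\int_0^1S(X,\partial_sX)|_{t=0}\,ds$. $\square$

### Proof of Theorem 1

At every stage of merging, the weights between distinct classes $A,B$ satisfy
$$a_{AB}=\sum_{j\in B}a_{ij}\qquad\text{for every }i\in A. \tag{11}$$
This is true initially and is preserved by Definition 3.

Assume inductively that the output differences within each current class are in $L^2$. Choose a representative of each class $A$, with input $u_A$ and output $y_A$. By (11), $u_A$ differs from $r+\sum_{B\ne A}a_{AB}(y_B-y_A)$ by an $L^2$ function. If $A$ and $B$ are twins, their differences therefore satisfy
$$\Delta u=-\lambda\,\Delta y+e,\qquad e\in L^2,\qquad \lambda=a_{AB}+a_{BA}+\sum_{D\ne A,B}a_{AD}.$$
Strong connectivity gives $\lambda>0$. By Lemma 1,
$$\lambda w_-\int_0^t|\Delta y|^2\le C+w_+\|e\|_{L^2}\Big(\int_0^t|\Delta y|^2\Big)^{1/2}.$$
Thus $\Delta y\in L^2$, which completes the induction. $\square$

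### Proof of Theorem 2

We construct signals on the reduced graph, which is strongly connected and has no twins. Until the last paragraph, indices and $L$ refer to that graph.

*Step 1: one configuration for each pair.* Each pair of nodes can be labelled $i,j$ so that $a_{ik}<a_{jk}$ for some third node $k$. Choose $\tau>0$ with $\tau a_{ik}<1<\tau a_{jk}$, and set
$$\eta^{ij}:=\kappa e_i-\tau e_k .$$
Fix $\kappa\in(0,1)$ so small that, for every pair,
$$(-L\eta^{ij})_i\ge-1+\kappa,\qquad(-L\eta^{ij})_j\le-1-\kappa .$$
Choose smooth nondecreasing functions $\sigma_0,\psi_0$ with
$$\sigma_0=\begin{cases}0&\text{on }(-\infty,0],\\1&\text{on }[\kappa,\infty),\end{cases}\qquad
\psi_0=\begin{cases}-1&\text{on }(-\infty,-1-\kappa],\\0&\text{on }[-1+\kappa,\infty).\end{cases}$$
For a vector $\eta$ and $u=-L\eta$, let
$$Q_{ll'}(\eta):=\big(\psi_0(u_l)-\psi_0(u_{l'})\big)\big(\sigma_0(\eta_l)-\sigma_0(\eta_{l'})\big)\in[-1,1].$$
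At $\eta^{ij}$, node $i$ is the only node where $\sigma_0$ is nonzero, and $\psi_0$ takes its maximal value at that node. Hence
$$Q_{ll'}(\eta^{ij})\ge0\ \text{ for all }l,l',\qquad Q_{ij}(\eta^{ij})=1. \tag{12}$$

*Step 2: separating time shifts.* For smooth even functions $\phi,Y$ on $\mathbb T$, define
$$E[\phi,Y](s):=\int\phi(t)\big(Y(t+s)-Y(t)\big)\,dt .$$
This function is even in $s$ and vanishes at $0$. Moving the shift onto $\phi$ gives
$$|E[\phi,Y](s)|\le\tfrac12\|\ddot\phi\|_\infty\|Y\|_{L^1(\mathbb T)}\,s^2 . \tag{13}$$

Choose a smooth even vector function $\eta^{\rm out}$, with nonpositive components and support in $\{|t|>\pi/2\}$, that passes through $-Ce_k$ for every $k$. Take $C$ so large that $Ca_{ik}\ge2$ whenever $a_{ik}>0$. Each function $\phi_i:=-\psi_0((-L\eta^{\rm out})_i)$ is then nonnegative, not identically zero, and supported where $\cos t<0$. Thus, for some $c_0>0$ and all $|s|\le\pi$,
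$$E[\phi_i,\cos-1](s)=-(1-\cos s)\int\phi_i\cos t\,dt\ge4c_0s^2 .$$
By (13), we can replace $\cos t-1$ by a smooth even function $Y\le0$ that vanishes on an interval $[-2t_1,2t_1]$, with $0<t_1<\pi/4$, while retaining $E[\phi_i,Y](s)\ge3c_0s^2$.

*Step 3: separating nodes.* Fix $0<t_2\le t_1$ with $2t_2\|Y\|_\infty\le c_0t_1^2$. Choose a smooth even vector function $\eta^{\rm in}$, supported in $[-t_2,t_2]$, that rests for the same total time $t_0$ at each $\eta^{ij}$. Arrange that the remainder of $[-t_2,t_2]$ has length less than $t_0$. Put
$$\eta:=\eta^{\rm out}+\eta^{\rm in},\qquad u:=-L\eta .$$
Outside $[-t_2,t_2]$, all $Q_{ij}(\eta)$ vanish. By (12), $\int Q_{ij}(\eta)\,dt>0$ for all $i\ne j$.

The function $-\psi_0(u_i)-\phi_i$ takes values in $[0,1]$ and is supported in $[-t_2,t_2]$. Its contribution to $E$ vanishes for $|s|\le t_1$ and is at most $c_0t_1^2$ in absolute value otherwise. Hence $E[-\psi_0(u_i),Y](s)\ge2c_0s^2$.

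Now set $\psi:=\psi_0+\beta\,\mathrm{id}$ and $\sigma:=\sigma_0+\beta\,\mathrm{id}$. These are admissible for $\beta>0$. Define $E_i:=E[-\psi(u_i),Y]$ and
$$D_{ij}(s):=\int\big(\psi(u_i(t+s))-\psi(u_j(t))\big)\big(\sigma(\eta_i(t+s))-\sigma(\eta_j(t))\big)\,dt .$$
By continuity and (13), we can fix $\beta$ so small that
$$E_i(s)\ge c_0s^2,\qquad D_{ij}(0)>0\quad(i\ne j). \tag{14}$$

*Step 4: a large common signal.* Let $y_i:=\eta_i+MY$ with $M>0$. Then $u=-Ly$ still holds. Wherever $Y\neq0$, both $\eta_i$ and $y_i$ are nonpositive. Therefore $\sigma(y_i)=\sigma(\eta_i)+\beta MY$ everywhere.

Let $\Gamma$ have one circle for each node $i$, carrying the functions $u_i,y_i$. For the point $s$ of circle $i$ and the point $0$ of circle $j$,
$$2\pi\,[\psi(\mathbf u),\sigma(\mathbf y)]=D_{ij}(s)+\beta M\big(E_i(s)+E_j(s)\big).$$
The functions $D_{ij}$ do not depend on $M$. For $i\ne j$, $D_{ij}$ is bounded and is positive near $0$. For $i=j$, smoothness gives $|D_{ii}(s)|\le Cs^2$. By (14) and invariance under simultaneous rotation, condition (i) of Theorem 5 holds for large $M$. For all $i,j$, including $i=j$, we also have
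$$\int\psi'(u_i)\sigma'(y_i)\dot y_i\dot y_j\,dt\ge\beta^2M^2\int\dot Y^2dt-C(1+M),$$
which is positive for large $M$.

Finally, assign to each original node the point $0$ on the circle of its twin class. By (11), the resulting signals satisfy (4) on the original graph, so Theorem 5 applies. Condition (i) shows that the outputs of different classes are different functions. $\square$

### Proof of Corollary 1

At each stage, two classes are either completely joined or not joined at all, and $a_{AB}$ equals $|B|$ or $0$ accordingly. This follows by induction from (11) and the definition of twins. Merging thus amounts to deleting one of two twins in the unweighted graph of representatives.

A graph has no induced path on four nodes if and only if each of its induced subgraphs with at least two nodes contains twins (Corneil et al., 1981). A cograph therefore reduces to one node, and Theorem 1 applies.

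Conversely, an induced path on four nodes contains at most one member of any pair of twins. If that member is deleted, the other replaces it in the path. The reduced graph then has at least four nodes, and Theorem 2 applies. $\square$

### Proof of Theorem 3

Let $\bar w=(w_++w_-)/2$. The matrix in Lemma 1 satisfies $\|H/\bar w-I\|\le\varepsilon$. For each pair of nodes, it follows that
$$-\int_0^t\Delta y^T\Delta u\le C+\varepsilon\int_0^t|\Delta y|\,|\Delta u| . \tag{15}$$
Let $\tilde y$ be the stacked vector of outputs with their average subtracted, and put
$$m_k(t):=\int_0^t\tilde y^T(L^k\otimes I)\,\tilde y\,d\tau,\qquad k=0,1,2,3 .$$
The input differences are those of the vector $-(L\otimes I)\tilde y$. For stacked vectors $p,q$ with zero average,
$$\sum_{i<j}(p_i-p_j)^T(q_i-q_j)=Np^Tq,\qquad\sum_{i<j}a_{ij}(p_i-p_j)^T(q_i-q_j)=p^T(L\otimes I)q .$$
Sum (15) over all pairs, first with unit weights and then with weights $a_{ij}$. The Cauchy–Schwarz inequality gives
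$$m_1\le C+\varepsilon\sqrt{m_0m_2},\qquad m_2\le C+\varepsilon\sqrt{m_1m_3}.$$
Set $P:=\sqrt{m_1m_2}$. Since $m_0\le m_1/\lambda_2$ and $m_3\le\lambda_Nm_2$,
$$m_1\le C+\varepsilon\lambda_2^{-1/2}P,\qquad m_2\le C+\varepsilon\lambda_N^{1/2}P .$$
Multiplying these yields $\big(1-\varepsilon^2\sqrt{\lambda_N/\lambda_2}\big)P^2\le C(1+P)$. Under (6), $P$ is bounded in $t$. So are $m_1$ and $m_0$. $\square$

### Proof of Theorem 4

Fix a smooth even function $\omega:\mathbb T\to[0,1]$, not identically zero, with compact support in $\{\pi/2<|t|<\pi\}$. Fix a smooth compactly supported $\varphi$ with $\varphi(s)=s^2$ on $[-5,5]$. Choose $A>0$ such that
$$-8A^2\int\omega^2\cos t\,dt>4\pi^3 . \tag{16}$$
All limits below are for $N\to\infty$. Set
$$\tau=\frac{2\pi}N,\qquad K=\Big\lfloor\frac N2\Big\rfloor,\qquad\beta=\frac A{\sqrt N},\qquad\theta=\frac\beta N .$$
Take $\Gamma=\mathbb T$, $p_i=i\tau$, and
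$$\mathbf y(t):=\cos t+\theta\,\omega(t)\cos Kt,\qquad\mathbf u(t):=\mathbf y(t+\tau)-2\mathbf y(t)+\mathbf y(t-\tau).$$
These signals satisfy (4) on the ring.

We have $\mathbf y(t)=\Phi(\cos t)$, where
$$\Phi(v)=v+\theta\,\omega(\arccos v)\cos(K\arccos v)$$
on $[-1,1]$, and $\Phi(v)=v$ elsewhere. The support of $\omega$ avoids $0$ and $\pm\pi$, so $\Phi$ is smooth and $\Phi'=1+O(\beta)$ uniformly. For large $N$, define
$$\sigma:=\Phi^{-1},\qquad\psi(u):=u-\beta\theta\,\varphi(u/\theta).$$
Both functions are admissible with derivative $1+O(\beta)$. Since $\sigma(\mathbf y(t))=\cos t$,
$$[\psi(\mathbf u),\sigma(\mathbf y)](s,0)=\frac{1-\cos s}{\pi}\int\psi(\mathbf u)\cos t\,dt . \tag{17}$$

We estimate the last integral. Since $\lambda_2=2-2\cos\tau$,
$$N^2\int\mathbf u\cos t\,dt=-N^2\lambda_2\int\mathbf y\cos t\,dt\longrightarrow-4\pi^3 .$$
Since $K\tau\to\pi$ and $\lambda_2/\theta\to0$, we have $\mathbf u/\theta=-4\omega\cos Kt+o(1)$ uniformly. The Riemann–Lebesgue lemma gives
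$$\int\varphi(\mathbf u/\theta)\cos t\,dt\longrightarrow8\int\omega^2\cos t\,dt .$$
Finally, $N^2\beta\theta=A^2$. By (16), the integral in (17) is positive for large $N$, which proves condition (i).

For condition (ii), $\dot{\mathbf y}=-\sin t+o(1)$ uniformly, so the integrals for neighboring nodes tend to $\pi$. Theorem 5 applies. By (9), $W=1+O(\beta)$ on the whole state space, so $\varepsilon=O(N^{-1/2})$. The outputs are distinct because $\sigma(y_i(t))=\cos(t+i\tau)$. $\square$

### Proof of Theorem 5

We first choose the data of (7) to produce the signals. We then add damping normal to the periodic curves to make the network solution stable. For a function $F$ on $\Gamma$, write $\Delta F=F(p)-F(q)$. We use
$$|\Delta F|\le C\|F\|_{C^1}\,\rho,\qquad|[F_1,F_2]|\le C\|F_1\|_{C^1}\|F_2\|_{C^1}\,\rho^2,\qquad[F,\dot F]=0 .$$

Set
$$\mathbf v:=\sigma(\mathbf y),\qquad\mu:=\psi(\mathbf u-g(\mathbf v)),\qquad W_i:=\psi'\big(u_i-g(\sigma(y_i))\big)\,\sigma'(y_i).$$
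Fix the constant $\gamma>0$ in $g$ so small that
$$[\mu,\mathbf v]\ge\tfrac12c_1\rho^2,\qquad\hat a_{ij}:=a_{ij}\int W_i\dot y_i\dot y_j\,dt>0\quad\text{whenever }a_{ij}>0. \tag{18}$$

*Step 1: from an averaged to a pointwise inequality.* Let $Z(p)$ have one block for each circle of $\Gamma$. At the point $t$ of a circle, the block of that circle is
$$(1,\cos t,\sin t,\dots,\cos Kt,\sin Kt),$$
and the other blocks are zero. Then $Z(p+t)=e^{Jt}Z(p)$ for a skew-symmetric $J$ with $e^{2\pi J}=I$. For $K\ge1$, $|JZ|$ is a positive constant. For large $K$, a trigonometric polynomial $\tilde\mu=\omega^TZ$, with $\omega$ a constant vector, approximates $\mu$ as closely as desired in $C^1$.

Define
$$\nu:=\mathbf v-\dot\mu,\qquad F:=\omega\nu,\qquad\bar F(p):=\frac1{2\pi}\int e^{-Jt}F(p+t)\,dt .$$
Then
$$\Delta Z^T\Delta F=\Delta\tilde\mu\,\Delta\nu,\qquad\Delta Z^T\Delta\bar F=[\tilde\mu,\nu].$$
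Also $\bar F(p+t)=e^{Jt}\bar F(p)$, so $\int e^{-Jt}(F-\bar F)(p+t)\,dt=0$. By variation of constants, the equation $\dot\chi=J\chi+F-\bar F$ has a smooth solution on $\Gamma$.

For $R\ge1$, put
$$\zeta:=RZ+R^{-1}\chi,\qquad\mathbf z:=(\mu,\zeta),\qquad P:=e_1\mathbf v-\dot{\mathbf z}.$$
Since $\dot\zeta=J\zeta+R^{-1}(F-\bar F)$ and $J$ is skew-symmetric,
$$\begin{aligned}
\Delta\mathbf z^T\Delta P&=\Delta\mu\,\Delta\nu-\Delta\zeta^T\Delta\dot\zeta\\
&=\Delta(\mu-\tilde\mu)\,\Delta\nu+[\tilde\mu,\nu]-R^{-2}\Delta\chi^T\Delta(F-\bar F).
\end{aligned}$$
The sum of the first two terms differs from $[\mu,\nu]=[\mu,\mathbf v]$ by at most $C\|\mu-\tilde\mu\|_{C^1}\rho^2$, with $C$ independent of $K$. The last term is $O(R^{-2})\rho^2$. Fix $\tilde\mu$ close enough to $\mu$. Then, for every sufficiently large $R$,
$$\Delta\mathbf z^T\Delta P\ge\tfrac14c_1\rho^2 . \tag{19}$$
In particular, $|\Delta\mathbf z|$ is bounded below by a positive multiple of $\rho$, so $\mathbf z$ is an embedding.

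*Step 2: extension.* We extend $P$ by passing to a contraction, as in Minty (1962). By (19),
$$|\Delta(\mathbf z-P/k)|^2\le|\Delta\mathbf z|^2-\frac{c_1}{2k}\rho^2+\frac C{k^2}\rho^2 .$$
Since $|\Delta\mathbf z|\le C\rho$, for large $k$ the smooth map $T_0(\mathbf z(p)):=\mathbf z(p)-P(p)/k$ has Lipschitz constant less than one on $\mathbf z(\Gamma)$.

On a thin tube around $\mathbf z(\Gamma)$, the nearest-point projection is smooth, and its Lipschitz constant tends to one as the tube shrinks (Federer, 1959, Theorem 4.8). Composing with it extends $T_0$ to a smooth strict contraction on a tube. By Kirszbraun's theorem, a Lipschitz map on a subset of Euclidean space extends to the whole space with the same constant. Composing such an extension with the projection onto a large ball gives a bounded strict contraction $T_1$ that is unchanged on the tube.

Let $T_2$ be a mollification of $T_1$. Let $\kappa$ be a smooth cutoff with values in $[0,1]$, supported in the tube and equal to one near $\mathbf z(\Gamma)$. The map $T:=\kappa T_1+(1-\kappa)T_2$ is smooth and bounded, extends $T_0$, and satisfies
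$$\|\partial_zT\|\le\operatorname{Lip}(T_1)+\|\partial_z\kappa\|_\infty\|T_1-T_2\|_\infty .$$
The right-hand side is less than one for a fine enough mollification.

Choose a smooth compactly supported $b$ with $b(\mathbf z)=\dot{\mathbf v}$. Then choose $c\le1$ as in Example 2, so that (7) is strictly differentially passive. By substitution, $\mathbf x:=(\mathbf v,\mathbf z)$ solves (7) with input $\mathbf u$ and output $\mathbf y$. Thus $x_i(t):=\mathbf x(p_i+t)$ is a non-constant periodic solution of the network.

*Step 3: normal damping.* Use the Riemannian metric $G=\operatorname{diag}(cw,I)$ of (8), and let $d$ be the distance to $\mathbf x(\Gamma)$. On a tube $d\le d_0$, the function $d^2/2$ is smooth. On $\mathbf x(\Gamma)$, its Hessian is the orthogonal projector $\Pi$ onto the normal space. Hence $\operatorname{Hess}(d^2/2)\ge-Cd\,G$ on the tube.

For $d>0$, the form $\operatorname{Hess}d$ has $\operatorname{grad}d$ in its kernel. On the orthogonal complement of $\operatorname{grad}d$, it equals $d^{-1}\operatorname{Hess}(d^2/2)$. Therefore $\operatorname{Hess}d\ge-CG$ for $0<d\le d_0$.

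For any $\Lambda,\iota>0$, there is a smooth $\tau:[0,\infty)\to[0,\iota]$ with $\tau(d)=\Lambda d$ near $0$, with $\tau'\ge-\iota$, and with $\tau=0$ for $d\ge d_0/2$. Add the vector field $-\tau(d)\operatorname{grad}d$ to the state equation. It is smooth and compactly supported. It vanishes on $\mathbf x(\Gamma)$, where its Jacobian is $-\Lambda\Pi$. It changes $\dot S$ by
$$-\tau'(d)\,(\partial_xd\,\delta x)^2-\tau(d)\operatorname{Hess}d\,(\delta x,\delta x)\le2(1+C)\,\iota\,S .$$
Fix $\iota$ small. For every $\Lambda$, the modified system is forward complete and strictly differentially passive, with the same tensor and the same periodic solution.

*Step 4: stability.* The argument is a phase reduction. Decompose a solution of the linearized network as $\delta x_i=\vartheta_i\dot x_i+n_i$, with $n_i$ orthogonal to $\dot x_i$ in the metric $G$. By (4),
$$\delta u_i-\vartheta_i\dot u_i=\sum_ja_{ij}\dot y_j(\vartheta_j-\vartheta_i)+O(|n|).$$
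The pair $(\dot x_i,\dot u_i)$ itself solves (2). Writing $B=(1/c,0)$ for the input vector, we obtain
$$\dot\vartheta_i\dot x_i+\dot n_i=B\sum_ja_{ij}\dot y_j(\vartheta_j-\vartheta_i)-\Lambda n_i+O(|n|),$$
with constants independent of $\Lambda$.

We have $\langle B,\dot x_i\rangle_G=W_i\dot y_i$. Differentiating $\langle n_i,\dot x_i\rangle_G=0$ gives $\langle\dot n_i,\dot x_i\rangle_G=O(|n_i|)$. Taking inner products with $\dot x_i$ and with $n_i$ therefore yields
$$\dot\vartheta_i=\frac{W_i\dot y_i}{|\dot x_i|_G^2}\sum_ja_{ij}\dot y_j(\vartheta_j-\vartheta_i)+O(|n|), \tag{20}$$
$$\tfrac12\tfrac d{dt}|n|_G^2\le-\Lambda|n|_G^2+C|n|\,(|n|+|\vartheta|).$$
For initial data of unit size, $(\vartheta,n)$ is bounded on $[0,2\pi]$ uniformly in $\Lambda$. It follows that $|n(t)|\le C(e^{-\Lambda t}+\Lambda^{-1})$. As $\Lambda\to\infty$, the monodromy matrix thus converges to $\operatorname{diag}(\mathcal M,0)$, where $\mathcal M$ is the monodromy matrix of (20) without the remainder.

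Uniformly for $c\le1$, we have $|\dot x_i|_G^2=R^2|JZ|^2+O(1)$. The functions $W_i$ and $y_i$ do not depend on $R$ or $c$. Hence
$$\mathcal M=I-\frac{\hat L}{R^2|JZ|^2}+O(R^{-4}),\qquad\mathcal M\mathbf 1=\mathbf 1,$$
where $\hat L$ is the Laplacian of the weights $\hat a_{ij}$ in (18). That graph is strongly connected, so the eigenvalues of $\hat L$ on $\mathbb R^N/\mathbb R\mathbf 1$ have positive real parts. For large $R$, the matrix $\mathcal M$ has a simple eigenvalue $1$, and all its other eigenvalues lie in the open unit disc.

Fix such an $R$, then $k,T,b,c$ as in Step 2, then $\iota$, and finally a large $\Lambda$. All Floquet multipliers but one lie in the open unit disc. The remaining one is the multiplier $1$ associated with time shifts. By the Andronov–Witt theorem, the periodic solution is locally exponentially orbitally stable. $\square$
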